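# When is the geometric mean fiducial distribution a posterior? Lindley's problem for discrete models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous statistic, Lindley proved that the fiducial distribution is a Bayesian posterior exactly in transformed location models. For a discrete statistic, Veronese and Melilli proposed the geometric mean of the left and right fiducial densities, which is a posterior in the binomial, Poisson and negative-binomial models. We determine all regular discrete models with this property, without any exponential family assumption. They are generated from one distribution by a chain of Darboux transformations, which replace Lindley's translations. Within this class the logistic law is singled out in three ways. The proportional odds model is the only member that keeps its prior when two adjacent interior categories are merged. A rounded location model whose error has a convergent hazard rate belongs to the class if and only if the error is logistic; without this condition there is an infinite-dimensional family of solutions, which we classify. Finally, under a tail condition, a non-logistic chain becomes logistic in its high categories if and only if the cubes of the prior predictive masses have an infinite sum.

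## 1 Introduction

The fiducial argument of Fisher (1930) produces a distribution for a parameter without a prior, and it has long been asked when Bayes' theorem could have produced the same distribution. A prior for which this happens is called a *fiducial prior*. Lindley (1958) settled the case of a continuous real statistic and a real parameter: a fiducial prior exists if and only if separate transformations of the two give a location model. The sufficiency part was extended to group models by Fraser (1961), and further by Taraldsen & Lindqvist (2015).

Much less is known when the statistic is discrete and the parameter is continuous. There are then a left and a right fiducial distribution, and the usual compromise is their arithmetic mean, see Schweder & Hjort (2016). A recent alternative, due to Martin & Patel (2026), has data-dependent atoms and is not intended to be a posterior. Veronese & Melilli (2016) advocate the *geometric mean* of the two fiducial densities, partly for its link with objective Bayesian inference. Indeed, Veronese & Melilli (2015) found that the discrete real natural exponential families (NEFs) with a fiducial prior are the binomial, Poisson and negative-binomial families, and for these the geometric mean is the Jeffreys posterior. We know of no characterization beyond exponential families.

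In this paper we ask Lindley's question for the geometric mean in an arbitrary regular discrete model. The answer has the same form as his. A model with a fiducial prior is determined by the prior, by one of its fiducial distributions and by one positive number for each interior sample point. However, consecutive fiducial distributions are related by a nonlinear transformation instead of a translation. As a result, location structure no longer guarantees a fiducial prior. After rounding, every log-concave error law on the line fails except the logistic. The logistic law is also the only one compatible with the merging of categories, and under a tail condition it attracts the other solutions unless the categories become fine sufficiently fast.

The transformation itself is classical. It is the Darboux, or Bäcklund, transformation of soliton theory, whose iteration is the dressing chain of Veselov & Shabat (1993). In the language of Bialy et al. (2020), our basic equation says that two centroaffine curves are $c$-related, and the rounded location problem is a version, for curves that do not close, of their problem of self-Bäcklund curves. Darboux transformations acting as translations are also studied by Fernández et al. (2002). Both papers contain rigidity results for cycles of three transformations, which are related to our Proposition 2. Our limit theorem adapts the method by which solitons are shown to emerge in the Korteweg–de Vries equation, see Eckhaus & Schuur (1983). To our knowledge, the connection with fiducial inference and Propositions 1–5 are new.

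Section 2 fixes the setting and derives the basic equation. Section 3 solves it, and then considers the merging of categories (Section 3.1) and the limit theorem (Section 3.2). Section 4 classifies the rounded location models. Section 5 gives further examples and Section 6 some final remarks. Appendix A1 states the facts from scattering theory that we use, and Appendix A2 contains the proofs.

## 2 Preliminary results

Let $S$ be a real statistic whose law depends on $\theta\in\Theta=(\theta_-,\theta_+)$, a possibly unbounded interval, and put $H_s(\theta)=\Pr_\theta\{S>s\}$. In the continuous case, Lindley's theorem says that $H_s$ is the posterior for a prior $\pi$, with prior predictive density $m$, exactly when

$$H_s(\theta)=H\Big(\int^\theta\pi-\int^s m\Big)\tag{1}$$

for some distribution function $H$; see Taraldsen & Lindqvist (2015, Sec. 5.1).

From now on $S$ takes values in a set $\mathcal S$ of at least three consecutive integers. Let $\mathcal S^*$ be $\mathcal S$ without its maximum, and let $\mathcal S_0$ be $\mathcal S$ without its maximum and minimum, when these exist. We label the points so that $0\in\mathcal S^*$. Let $\mathcal D(\Theta)$ be the class of distribution functions on $\Theta$ with a positive continuous density.

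We call the model *regular* if its probabilities $p_\theta(s)$ are positive and $H_s\in\mathcal D(\Theta)$ for all $s\in\mathcal S^*$. For $s\in\mathcal S_0$ the right and left fiducial densities are then $h_s=H_s'$ and $h_{s-1}$, and $p_\theta(s)=H_{s-1}(\theta)-H_s(\theta)$. Their geometric mean is the density $h_s^G\propto(h_{s-1}h_s)^{1/2}$. At an extreme point of $\mathcal S$ one of the two factors does not exist.

**Definition 1.** A possibly improper prior $\pi$ is a *fiducial prior* for a regular model if $h_s^G(\theta)\propto\pi(\theta)p_\theta(s)$ for every $s\in\mathcal S_0$.

A fiducial prior is positive, continuous and unique up to a constant factor. The definition is invariant under reparameterization, so by taking $\int^\theta\pi$ as the parameter we can always make the prior flat. The flat prior is fiducial if and only if there are constants $\kappa_s>0$ such that

$$h_{s-1}h_s=\kappa_s^2\,(H_{s-1}-H_s)^2,\qquad s\in\mathcal S_0.\tag{2}$$

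In this case we write $m_s=\int_\Theta p_\theta(s)\,d\theta$ for the prior predictive masses.

*Example 1 (Binomial and Poisson models).* For the binomial model with $n$ trials and success probability $\sin^2\theta$, $0<\theta<\pi/2$, we have $h_s=2(n-s)\tan\theta\;p_\theta(s)$ and $h_{s-1}=2s\cot\theta\;p_\theta(s)$. Thus (2) holds with $\kappa_s=2\sqrt{s(n-s)}$. For the Poisson model with mean $\theta^2$, $\theta>0$, it holds with $\kappa_s=2\sqrt s$.

*Example 2 (Proportional odds model).* Let $\Theta=\mathbb R$ and $\beta>0$. For increasing cutpoints $a_s$ without accumulation points, the model of McCullagh (1980) is

$$H_s(\theta)=\frac1{1+e^{-2\beta(\theta-a_s)}}=\frac{1+\tanh\beta(\theta-a_s)}2.\tag{3}$$

Since $\tanh x-\tanh y=\sinh(x-y)/(\cosh x\cosh y)$, equation (2) holds with $\kappa_s=\beta/\sinh\beta(a_s-a_{s-1})$. So the flat prior is fiducial, whatever the cutpoints. With finitely many categories the Fisher information tends to zero as $|\theta|\to\infty$. Hence, in contrast with Example 1, the fiducial prior is not the Jeffreys prior.

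## 3 Discrete models admitting a fiducial prior

Given $H_{s-1}$, equation (2) is a Riccati equation for $H_s$. Exactly one of its solutions lies between $0$ and $H_{s-1}$.

**Lemma 1.** *Let $H\in\mathcal D(\Theta)$ have density $h$, and let $\kappa>0$.*

*i) There is exactly one $C^1$ function $\tilde H$ on $\Theta$ such that $0<\tilde H<H$ and $h\tilde H'=\kappa^2(H-\tilde H)^2$. We denote it by $B^+_\kappa H$.*

*ii) $B_\kappa^+H\in\mathcal D(\Theta)$ if and only if $\int^{\theta_+}1/h=\infty$. This always holds when $\theta_+=\infty$.*

*iii) If $\theta_+=\infty$, then $m(\kappa)=\int_\Theta(H-B^+_\kappa H)$ is a decreasing bijection of $(0,\infty)$, and $m(\kappa)\le1/\kappa$.*

The reflection $H\mapsto1-H(-\,\cdot)$ gives a backward version. There is a unique solution $B^-_\kappa H$ between $H$ and $1$, and it belongs to $\mathcal D(\Theta)$ if and only if $\int_{\theta_-}1/h=\infty$.

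**Proposition 1.** *A regular model has a flat fiducial prior if and only if, for some positive constants $\kappa_s$, $s\in\mathcal S_0$,*

$$H_s=B^+_{\kappa_s}H_{s-1}\quad(s>0),\qquad H_{s-1}=B^-_{\kappa_s}H_s\quad(s\le0).\tag{4}$$

*Given any $H_0\in\mathcal D(\Theta)$ and any positive $\kappa_s$, recursion (4) defines a regular model if and only if the following conditions hold.*

*i) For $s\in\mathcal S_0$, $\int^{\theta_+}1/h_{s-1}=\infty$ when $s>0$, and $\int_{\theta_-}1/h_s=\infty$ when $s\le0$.*

*ii) The series $\sum1/\kappa_s$ diverges in each direction in which $\mathcal S$ is unbounded.*

Condition i) is automatic at an infinite endpoint of $\Theta$. Condition ii) is what makes the probabilities add up to one. When the prior has infinite mass at both ends, the result takes a simpler form.

**Corollary 1.** *Let $H\in\mathcal D(\mathbb R)$. Let $m_s$, $s\in\mathcal S_0$, be positive numbers whose sum diverges in each direction in which $\mathcal S$ is unbounded. There is exactly one regular model on $\Theta=\mathbb R$ with a flat fiducial prior, $H_0=H$ and prior predictive masses $m_s$. Every regular model on $\mathbb R$ with a flat fiducial prior arises in this way.*

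This is the discrete counterpart of (1). The prior, the prior predictive law and one fiducial distribution can be chosen freely, and together they determine the model.

### 3.1 Merging of categories

The categories of an ordinal response are often conventional, so one would like the fiducial prior to be unaffected when two of them are merged. Merging $s$ and $s+1$ amounts to deleting $H_s$ from the sequence. A single requirement of this kind determines the form of the whole model.

**Proposition 2.** *Consider a regular model with a flat fiducial prior, and let $s,s+1\in\mathcal S_0$. The flat prior remains fiducial after merging $s$ and $s+1$ if and only if $\Theta=\mathbb R$ and the model is the proportional odds model (3).*

If $\mathcal S$ has at least five points, some interior category is untouched by the merging, and it determines the prior. In that case the merged model has no fiducial prior at all unless (3) holds.

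### 3.2 Darboux transformations and a logistic limit theorem

Put $u_s=\sqrt{h_s}$ and $\partial=d/d\theta$. When $h_s\in C^2$, the Schrödinger operator $L_s=-\partial^2+u_s''/u_s$ satisfies $L_su_s=0$. The following classical factorization shows that $L_s$ is a Darboux transform of $L_{s-1}$.

**Lemma 2.** *Suppose that (2) holds and $h_{s-1}\in C^2$. Then $h_s\in C^2$. With $W=(u_{s-1}'+\kappa_su_s)/u_{s-1}$, $A=W-\partial$ and $A^*=W+\partial$, we have*

$$L_{s-1}+\kappa_s^2=A^*A,\qquad L_s+\kappa_s^2=AA^*,\qquad Au_{s-1}=\kappa_su_s.$$

In (1) all the fiducial distributions have the same shape on the scale of the prior. In a discrete model the shape changes with $s$, and Lemma 2 allows us to follow this change. Let $\mathcal V$ be the class of continuous real functions $V$ on $\mathbb R$ that vanish at infinity and satisfy $\int(1+\theta^2)|V(\theta)|\,d\theta<\infty$.

**Proposition 3.** *Consider a regular model on $\Theta=\mathbb R$ with a flat fiducial prior and with $\mathcal S$ unbounded above. Suppose that $h_0\in C^2$ is not a logistic density and that $u_0''/u_0-\beta^2\in\mathcal V$ for some $\beta>0$. Let $\mu_s$ be the median of $H_s$.*

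*i) If $\sum_{s>0}m_s^3=\infty$, then*

$$\int_{\mathbb R}\Big|h_s(\mu_s+\theta)-\frac{\beta}{2\cosh^2\beta\theta}\Big|\,d\theta\longrightarrow0\qquad(s\to\infty).$$

*ii) If $\sum_{s>0}m_s^3<\infty$, then no subsequence of $H_s(\mu_s+\cdot)$, $s>0$, converges weakly to a logistic distribution.*

The assumption requires both tails of $h_0$ to behave smoothly like multiples of $e^{-2\beta|\theta|}$. It holds, for instance, for $h_0\propto(\cosh\theta)^{-2\beta}$, $\beta\neq1$. By Corollary 1 both cases occur for every such $h_0$. If $m_s=s^{-\gamma}$ with $0\le\gamma\le1$, the limit is logistic exactly when $\gamma\le1/3$. In case i) the high categories retain nothing of the shape of $h_0$ except its tail rate.

## 4 Rounded location models

The most direct discrete analogue of Lindley's models is $S=\lfloor\theta+\varepsilon\rfloor$, $\theta\in\mathbb R$, where the error $\varepsilon$ has distribution function $F\in\mathcal D(\mathbb R)$ and density $f$. Put

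$$P(x)=F(x+1)-F(x).$$

The model is regular, with $h_s(\theta)=f(s+1-\theta)$ and $p_\theta(s)=P(s-\theta)$. The flat prior is therefore fiducial if and only if, for some $\kappa>0$,

$$f(x)f(x+1)=\kappa^2\,\{F(x+1)-F(x)\}^2,\qquad x\in\mathbb R.\tag{5}$$

Let $\mathcal F$ be the set of $F\in\mathcal D(\mathbb R)$ that satisfy (5) for some $\kappa$. The next result describes all rounded location models with a fiducial prior, flat or not.

**Proposition 4.**

*i) A rounded location model has a fiducial prior if and only if $F=F_*\circ\Phi$, where $F_*\in\mathcal F$ and $\Phi$ is a $C^1$ function with $\Phi'>0$ and $\Phi(x+1)=\Phi(x)+1$. The prior is then $\pi(\theta)\propto\Phi'(-\theta)$.*

*ii) A positive continuous function $g$ on $[0,1]$ is proportional there to the density of some $F\in\mathcal F$ if and only if*

$$g(0)\,g(1)\int_0^1\frac{dx}{g(x)}<\int_0^1g(x)\,dx.\tag{6}$$

*In this case $F$ is unique.*

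*iii) If a fiducial prior exists, then $D(x)=\operatorname{logit}F(x+1)-\operatorname{logit}F(x)$ is bounded away from $0$ and $\infty$.*

Part iii) forces both tails to be of exponential order, which excludes normal, Student and extreme value errors. Part ii) shows that $\mathcal F$ is nevertheless infinite-dimensional. The logistic laws, which belong to $\mathcal F$ by Example 2, are its only members with a regular tail.

**Proposition 5.** *Suppose that $f/(1-F)$ has a limit in $[0,\infty]$ at $+\infty$, or that $f/F$ has one at $-\infty$. Then the rounded location model has a fiducial prior if and only if $F$ is logistic, and the prior is then flat.*

The assumption holds whenever the hazard rate is eventually monotone, and in particular for every log-concave $f$. Notice that only one rounding width is involved.

## 5 Further examples

### 5.1 A model with rational probabilities

Let $z=e^{-2\theta}$. For $s\in\mathbb Z$ define

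$$H_s(\theta)=\frac{1+3\cdot2^sz}{Q_s},\qquad Q_s=1+3\cdot2^sz+3\cdot5^sz^2+10^sz^3.$$

Direct computation gives

$$h_s(\theta)=\frac{12\cdot5^sz^2(1+2^sz)^2}{Q_s^2},\qquad p_\theta(s)=\frac{12\cdot5^{s-1}z^2(1+2^{s-1}z)(1+2^sz)}{Q_{s-1}Q_s},$$

so that (2) holds with $\kappa_s^2=5$. This model comes from the classical two-soliton formula. It starts from $h_0=\tfrac34(\cosh\theta)^{-4}$, and

$$H_s\big(\theta+\tfrac s4\log5\big)\longrightarrow(1+3e^{-4\theta})^{-1}\qquad(s\to\infty),$$

in agreement with Proposition 3.

### 5.2 An error law that is normal on one cell

Let $g$ be positive, continuous and log-concave on $[0,1]$, but not log-linear. Then $g(x)=g(0)^{1-x}g(1)^xe^{\varphi(x)}$ with $\varphi\ge0$ and $\varphi\not\equiv0$. The number $\int_0^1g(0)^{1-x}g(1)^xdx$ lies strictly between the two sides of (6), and (6) holds. In particular, exactly one member of $\mathcal F$ has a density proportional to $e^{-x^2/2}$ on $[0,1]$. Its tails are of exponential order, and by Proposition 5 its hazard rate does not converge.

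### 5.3 The arithmetic mean

No rounded location model has $\alpha h_s+(1-\alpha)h_{s-1}$, $0\le\alpha\le1$, as its posterior under the flat prior. Indeed, the identity $\alpha f(x+1)+(1-\alpha)f(x)=P(x)$ says that $\varepsilon-\xi$ and $\varepsilon-U$ have the same law, where $\xi$ is Bernoulli$(\alpha)$, $U$ is uniform on $(0,1)$, and both are independent of $\varepsilon$. The characteristic functions of $\xi$ and $U$ would then agree near zero. This is impossible, because $E\xi=E\xi^2$ while $EU\ne EU^2$. So none of the solutions in $\mathcal F$ has a counterpart for the left, right or half-corrected fiducial distribution.

## 6 Conclusions and final remarks

For the geometric mean, Lindley's problem has a complete solution in regular discrete models. The three classical NEFs belong to a class as large as that of the continuous location models. Within it, the proportional odds model is distinguished by merging, by rounding and by a limit theorem.

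As in Lindley's theorem, the results concern one real statistic. They can be applied factor by factor in the step-by-step construction of Veronese & Melilli (2016), when each conditional law has its own parameter and a fiducial prior free of the conditioning values. They do not cover samples of several rounded observations, for which a real sufficient statistic is generally unavailable. Finally, our proof of Proposition 3 needs equal exponential rates in the two tails of $h_0$. We do not know how far the condition on the left tail can be relaxed.

## Appendix

### A1: Useful results on Schrödinger operators

Let $V\in\mathcal V$ and consider the equation $-y''+Vy=k^2y$ on $\mathbb R$. The following facts are standard, see Deift & Trubowitz (1979) and Marchenko (1986, Ch. 3).

1. For $k\ne0$ with $\operatorname{Im}k\ge0$ there are unique solutions $e_\pm(t,k)$ such that $e^{\mp ikt}e_\pm\to1$ as $t\to\pm\infty$. They also satisfy $e^{\mp ikt}e'_\pm\to\pm ik$. For $k=iw$, $w>0$, the solutions bounded at $-\infty$ are the multiples of $e_-$. The function $\nu(t)=e^{-wt}e_-(t,iw)$ satisfies
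$$\nu'(t)=\int_{-\infty}^te^{-2w(t-v)}V(v)\nu(v)\,dv.$$
It has a finite limit at $+\infty$, which is zero only if $-w^2$ is an eigenvalue of $-\partial^2+V$.

2. There are finitely many eigenvalues $-b_1^2<\dots<-b_n^2<0$, with $b_l>0$. They are simple, with eigenfunctions $e_+(\cdot,ib_l)$, and a positive eigenfunction belongs to the lowest one. The norming constants are $c_l=\|e_+(\cdot,ib_l)\|_2^{-2}$.

3. For real $k\neq0$ the reflection coefficient $R$ is defined by $T(k)e_-(t,k)=e_+(t,-k)+R(k)e_+(t,k)$. It extends continuously to $\mathbb R$. Moreover $R(-k)=\overline{R(k)}$, $R(k)=O(1/|k|)$ at infinity, and $|R(k)|<1$ for $k\ne0$.

4. Put $\check R(x)=(2\pi)^{-1}\int R(k)e^{ikx}dk$ and $\Omega(x)=\sum_lc_le^{-b_lx}+\check R(x)$. Then
$$e_+(t,k)=e^{ikt}+\int_t^\infty K(t,y)e^{iky}dy,\tag{7}$$
where $K(t,\cdot)$ is the unique solution in $L^2(t,\infty)$ of the Marchenko equation
$$K(t,y)+\Omega(t+y)+\int_t^\infty K(t,z)\Omega(z+y)\,dz=0,\qquad y>t.\tag{8}$$

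5. Replacing $V$ by $V(\cdot+X)$ multiplies $R(k)$ by $e^{2ikX}$ and $c_l$ by $e^{-2b_lX}$.

6. Let $c,\beta>0$, and let $u_*^2$ be the density of the logistic distribution function $\Lambda(t)=\{1+ce^{-2\beta t}/(2\beta)\}^{-1}$. For the potential $V_*=u_*''/u_*-\beta^2$ we have $\Omega_*(x)=ce^{-\beta x}$, $u_*=\sqrt c\,e_+(\cdot,i\beta)$ and
$$K_*(t,y)=-2\beta\{1-\Lambda(t)\}e^{-\beta(y-t)}.$$

### A2: Proofs

*Proof of Lemma 1.*

i) In terms of $p=H-\tilde H$ the problem is

$$p'=h-\kappa^2p^2/h,\qquad0<p<H.\tag{9}$$

The difference $d$ of two solutions $p_1,p_2$ satisfies $d'=-\kappa^2(p_1+p_2)d/h$, so $|d|$ is non-increasing. Since $|d|<H\to0$ at $\theta_-$, we get $d=0$.

For existence take $t_n\downarrow\theta_-$ and solve the differential equation with $p_n(t_n)=0$. We have $p_n'>0$ wherever $p_n=0$, and $p_n'\le h$ everywhere. Hence $p_n$ exists on $[t_n,\theta_+)$, with $0<p_n<H$ to the right of $t_n$. Solutions cannot cross, so $p_n$ increases to a limit $p$ with $0<p\le H$. By dominated convergence in the integrated equation, $p$ is a solution. Finally $H(\theta)-p(\theta)=\kappa^2\int_{\theta_-}^\theta p^2/h>0$.

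ii) The function $\tilde H$ has a positive continuous derivative and vanishes at $\theta_-$. So $p$ has a limit at $\theta_+$, and $\tilde H\in\mathcal D(\Theta)$ if and only if this limit is zero. If $\int^{\theta_+}1/h=\infty$, the limit is zero because $\kappa^2\int p^2/h\le1$. Otherwise it is positive, because $(1/p)'\le\kappa^2/h$. When $\theta_+=\infty$ the integral diverges, since $h+1/h\ge2$.

iii) By the Cauchy–Schwarz inequality, $m(\kappa)=\kappa^{-1}\int(h\tilde H')^{1/2}\le1/\kappa$. Let $p_1,p_2$ solve (9) for $\kappa_1<\kappa_2$. Then $d=p_1-p_2$ tends to zero at $\theta_-$ and

$$d'=-\kappa_1^2(p_1+p_2)d/h+(\kappa_2^2-\kappa_1^2)p_2^2/h.$$

Thus $d'>0$ wherever $d\le0$, which forces $d>0$ everywhere. Dropping the first term and integrating gives $d\le1-\kappa_1^2/\kappa_2^2$. So $m$ is strictly decreasing and, by dominated convergence, continuous.

For $y<\theta$ we have $B^+_\kappa H(\theta)\le H(y)+\kappa^2\int_y^\theta1/h$. Therefore $B_\kappa^+H\to0$ pointwise as $\kappa\to0$, and $m(\kappa)\to\int H=\infty$. ⋄

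*Proof of Proposition 1.*

By Lemma 1, (2) is equivalent to (4), and condition i) is necessary and sufficient for the recursion to stay in $\mathcal D(\Theta)$. The resulting sequence decreases strictly in $s$. It defines a regular model if and only if $H_s\to0$ as $s\to\infty$ and $H_s\to1$ as $s\to-\infty$, in those directions in which $\mathcal S$ is unbounded. By reflection it is enough to show that $H_s\to0$ if and only if $\sum_{s>0}1/\kappa_s=\infty$. Write $p_s=H_{s-1}-H_s$.

Suppose that the series diverges. We use a Lyapunov function, as in the usual proofs of non-explosion for birth processes. Put $r_s=h_s/p_s$ and $G_s(t,y)=\exp(-\int_t^yr_s)$. Since $p_s'=h_{s-1}-r_sp_s$ and $p_s$ vanishes at $\theta_-$,

$$p_s(y)=\int_{\theta_-}^yh_{s-1}(t)G_s(t,y)\,dt.$$

As $p_s$ also vanishes at $\theta_+$, so does $G_s(t,\cdot)$. Define a Markov chain $\tau_0<\tau_1<\cdots$ by $\tau_0\sim H_0$ and $\Pr\{\tau_s>y\mid\tau_{s-1}=t\}=G_s(t,y)$ for $y\geq t$. By induction, $\Pr\{\tau_s\le y\}=H_{s-1}(y)-p_s(y)=H_s(y)$.

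Fix $x\in\Theta$ and, for $t\le x$, let

$$\varphi_s(t)=\int_t^x\frac1{h_0}+\sum_{j=1}^s\frac1{\kappa_j^2p_j(t)}.$$

By (2), the derivative of $1/(\kappa_j^2p_j)$ is $1/h_{j-1}-1/h_j$. Hence $\varphi_s'=-1/h_s$, and $r_s(\varphi_s-\varphi_{s-1})=1/h_{s-1}=-\varphi'_{s-1}$. It follows that

$$\int_t^x\varphi_s(y)r_s(y)G_s(t,y)\,dy=-\int_t^x\frac{\partial}{\partial y}\{\varphi_{s-1}(y)G_s(t,y)\}\,dy\le\varphi_{s-1}(t).$$

So, given $\tau_0$, the sequence $\varphi_s(\tau_s)1\{\tau_s\le x\}$ is a supermartingale. Since $\varphi_s$ is decreasing,

$$\Pr\{\tau_s\le x\mid\tau_0\}\le\varphi_0(\tau_0)/\varphi_s(x)\qquad\text{on }\{\tau_0\le x\}.$$

Because $\sum_jp_j(x)\le1$, the Cauchy–Schwarz inequality gives $\varphi_s(x)\ge(\sum_{j=1}^s1/\kappa_j)^2\to\infty$. By dominated convergence, $H_s(x)\to0$.

Suppose now that the series converges. Fix $x<y$ in $\Theta$ and $\lambda>0$. Put $\psi(t)=\min\{1,e^{-\lambda(t-x)}\}$ and $E_s=\int\psi h_s$. Integration by parts, (2) and the Cauchy–Schwarz inequality give

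$$0\le E_{s-1}-E_s=\int|\psi'|p_s\le\frac\lambda{\kappa_s}\sqrt{E_{s-1}E_s}.$$

Hence $E_{s-1}/E_s\le(1+\lambda/\kappa_s)^2$, and

$$H_s(y)+e^{-\lambda(y-x)}\ge E_s\ge H_0(x)\prod_{j\ge1}(1+\lambda/\kappa_j)^{-2}.$$

By dominated convergence the product is $e^{-o(\lambda)}$ as $\lambda\to\infty$. Taking $\lambda$ large shows that $\inf_{s>0}H_s(y)>0$. ⋄

*Proof of Corollary 1.*

By Lemma 1 iii) and its reflection, each $m_s$ determines the corresponding $\kappa_s$ in (4), one step at a time. Condition i) of Proposition 1 is automatic, and ii) holds because $1/\kappa_s\ge m_s$. Conversely, in a regular model with $\mathcal S$ unbounded above, $\sum_{s>0}m_s=\int H_0=\infty$. The other direction is symmetric. ⋄

*Proof of Proposition 2.*

Sufficiency follows from Example 2. For necessity put $x=h_{s-1}^{-1/2}$, $y=h_s^{-1/2}$ and $z=h_{s+1}^{-1/2}$. By (2), applied before and after merging, there are positive constants $k_1,k_2,k$ with

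$$H_{s-1}-H_s=\frac1{k_1xy},\qquad H_s-H_{s+1}=\frac1{k_2yz},\qquad H_{s-1}-H_{s+1}=\frac1{kxz}.\tag{10}$$

The three products are $C^1$, hence so are $x,y,z$. Since the first two left sides add up to the third, $y=\alpha x+\gamma z$ with $\alpha=k/k_2$ and $\gamma=k/k_1$. Differentiating the first and third identities gives

$$(xy)'=k_1(x^2-y^2),\qquad(xz)'=k(x^2-z^2).$$

Substitute $y=\alpha x+\gamma z$ in the first equation and use the second. The terms in $z^2$ cancel, because $\gamma k=k_1\gamma^2$, and we obtain

$$x'=\omega x-kz,\qquad z'=kx-\omega z,\qquad\omega=\frac{k_1(1-\alpha^2-\gamma^2)}{2\alpha}.$$

By (10), $xz\to\infty$ at both ends of $\Theta$. A solution of a linear system with constant coefficients cannot do this at a finite point, so $\Theta=\mathbb R$.

Now $x''=(\omega^2-k^2)x$, $x>0$ and $\int x^{-2}=1$. These conditions force $\omega^2-k^2=\beta^2>0$ and $x\propto\cosh\beta(\theta-a)$ for some $a$. Thus $H_{s-1}$ is logistic. The function $\beta/\sinh\beta\delta$, $\delta>0$, takes every positive value. Hence, by Example 2 and the uniqueness in Lemma 1, each $B^\pm_\kappa$ maps a logistic distribution to one of its translates. So the whole model has the form (3). ⋄

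*Proof of Lemma 2.*

Write $u=u_{s-1}$, $\tilde u=u_s$, $\kappa=\kappa_s$ and $y=\tilde u/u$. By (2), $u^2y=\kappa(H_{s-1}-H_s)$. So $y\in C^1$ and $y'+2yu'/u=\kappa(1-y^2)$. For $W=u'/u+\kappa y$ this gives $W'+W^2=u''/u+\kappa^2$, which is the first factorization.

By the definition of $W$ we have $Au=\kappa\tilde u$, and hence $A^*\tilde u=\kappa u$. It follows that $\tilde u\in C^2$ and $AA^*\tilde u=\kappa^2\tilde u$. Since $AA^*=-\partial^2+W^2-W'$, this is the second factorization. ⋄

*Proof of Proposition 3.*

We write $t$ for the parameter and put $V_s=u_s''/u_s-\beta^2$ and $w_s=(\beta^2+\kappa_s^2)^{1/2}$.

*Step 1: one transformation.* Let $u^2$ be the density of $H\in\mathcal D(\mathbb R)$, with $V=u''/u-\beta^2\in\mathcal V$. Let $\tilde u$ and $\tilde V$ correspond to $B_\kappa^+H$, and put $w=(\beta^2+\kappa^2)^{1/2}$. By Lemma 2,

$$V=W^2+W'-w^2,\qquad\tilde V=W^2-W'-w^2.\tag{11}$$

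Since $u$ is a positive eigenfunction, $b_1=\beta<w$.

The positive function $\chi=\exp\int W$ solves $-\chi''+V\chi=-w^2\chi$. It is bounded at $-\infty$, because $\chi/u$ is increasing. So $\chi$ is a multiple of $e_-(\cdot,iw)$, and $W-w=\nu'/\nu$ in the notation of fact 1. By that fact $\nu$ lies between two positive constants, and

$$|W(t)-w|\le C\int_{-\infty}^te^{-2w(t-v)}|V(v)|\,dv.$$

Therefore $W-w\in\mathcal V$ and $\tilde V=2(W^2-w^2)-V\in\mathcal V$. Also $V^2-\tilde V^2=4W'(W^2-w^2)$ has integral zero, so $\|\tilde V\|_2=\|V\|_2$.

The operator $A$ maps solutions for $V$ to solutions for $\tilde V$, and $A^*$ maps them back. For an eigenfunction $e$ with eigenvalue $-b^2$ we have $\|Ae\|_2^2=(w^2-b^2)\|e\|_2^2>0$. The same holds for $A^*$ and the eigenfunctions of $\tilde V$, whose lowest eigenvalue is also $-\beta^2$. So the two potentials have the same eigenvalues.

Since $W\to w$ at both ends, $\tilde e_+=Ae_+/(w-ik)$ and, for real $k$, $\tilde e_-=Ae_-/(w+ik)$. Facts 2 and 3 then give

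$$\tilde R(k)=\frac{w-ik}{w+ik}R(k),\qquad\tilde c_l=\frac{w+b_l}{w-b_l}\,c_l.\tag{12}$$

*Step 2: the series.* Let $\sigma_s=\sum_{j=1}^sw_j^{-3}$. We show that $\sigma_\infty<\infty$ if and only if $\sum_{s>0}m_s^3<\infty$.

In the notation of Step 1,

$$\|u'\|_2^2=-\beta^2-\int Vu^2\le\|V\|_2\|u\|_\infty\le\|V\|_2\|u'\|_2^{1/2}.$$

Take $H=H_{s-1}$ and any $\kappa>0$. Then both $\|u'\|_2$ and $\|\tilde u'\|_2$ are at most $M=\|V_0\|_2^{2/3}$. From $(u\tilde u)'=\kappa(u^2-\tilde u^2)$ we get $\kappa|u-\tilde u|\le|u'|+|\tilde u'|$. Consequently

$$2\{1-\kappa\,m(\kappa)\}=\|u-\tilde u\|_2^2\le4M^2/\kappa^2,$$

and $m(\kappa)\ge1/(2\kappa)$ for $\kappa\ge2M$. By Lemma 1 iii),

$$\frac1{2\max(\kappa_s,2M)}\le m_s\le\frac1{\kappa_s}.$$

The convergence of either series implies $\kappa_s\to\infty$, and then their terms are comparable.

*Step 3: the recentred scattering data.* Put $\delta_j=\beta^{-1}\operatorname{artanh}(\beta/w_j)$ and $X_s=\sum_{j=1}^s\delta_j$. Let $R_0$ and $c_l$ be the data of $V_0$. By (12) and fact 5, the data of $V_s(\cdot+X_s)$ are

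$$R_s=R_0e^{2i\Psi_s},\qquad\Psi_s(k)=\sum_{j=1}^s\Big(k\delta_j-\arctan\frac k{w_j}\Big),$$

$$c_{l,s}=c_l\exp\Big\{-2\sum_{j=1}^s\Big(b_l\delta_j-\operatorname{artanh}\frac{b_l}{w_j}\Big)\Big\}.$$

In particular $c_{1,s}=c_1$. Let $\Omega_s$, $K_s$ and $e_s$ denote the functions $\Omega$, $K$ and $e_+$ of this recentred potential.

We claim that there is a function $\Omega_\infty$ such that, for every $t_0$:

(a) $\Omega_s\to\Omega_\infty$ in $L^2(2t_0,\infty)$;

(b) the operators on $L^2(t_0,\infty)$ with kernels $\Omega_s(y+z)$ converge in norm to the operator with kernel $\Omega_\infty(y+z)$.

We use two consequences of Plancherel's theorem: $\|\check R\|_2\le\|R\|_2$, and the operator with kernel $\check R(y+z)$ has norm at most $\sup|R|$.

Suppose that $\sigma_\infty<\infty$. The terms of both sums above are $O(w_j^{-3})$, locally uniformly in $k$. Hence $c_{l,s}\to c_{l,\infty}>0$, and $R_s\to R_\infty$ uniformly and in $L^2$, with $|R_\infty|=|R_0|$. The claim follows with $\Omega_\infty(x)=\sum_lc_{l,\infty}e^{-b_lx}+\check R_\infty(x)$.

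Suppose that $\sigma_\infty=\infty$. The power series of $\operatorname{artanh}$ gives

$$b_l\delta_j-\operatorname{artanh}\frac{b_l}{w_j}\ge\frac{b_l(\beta^2-b_l^2)}{3w_j^3},\qquad\Psi_s'(k)\ge\sum_{j=1}^s\Big(\delta_j-\frac1{w_j}\Big)\ge\frac{\beta^2\sigma_s}3.$$

Thus $c_{l,s}\to0$ for $l\ge2$. Direct differentiation also gives $|\Psi_s''(k)|\le2|k|\sigma_s$ and $|\Psi_s'''(k)|\le6\sigma_s$.

Let $r$ be smooth with compact support. For $x\ge2t_0$ and large $s$, the phase $kx+2\Psi_s(k)$ has derivative at least a positive constant times $|x|+\sigma_s$. Two integrations by parts yield

$$\Big|\int r(k)e^{i\{kx+2\Psi_s(k)\}}dk\Big|\le\frac C{(|x|+\sigma_s)^2}.$$

So this function of $x$ tends to zero in $L^2(2t_0,\infty)$, and the corresponding operator tends to zero in Hilbert–Schmidt norm. We can approximate $R_0$ by such functions $r$, simultaneously in the uniform and $L^2$ norms. The claim follows with $\Omega_\infty(x)=c_1e^{-\beta x}$, and in this case we set $R_\infty=0$.

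*Step 4: convergence, and part i).* The operator on $L^2(t_0,\infty)$ with kernel $\check R_\infty(y+z)$ is self-adjoint. It is compact, being a norm limit of Hilbert–Schmidt operators. Its quadratic form at a real $g\ne0$ is $(2\pi)^{-1}\int R_\infty\hat g^2$, where $\hat g(k)=\int e^{iky}g(y)\,dy$. This is smaller than $\|g\|_2^2$ in modulus, because $|R_\infty|<1$ almost everywhere. Hence the operator has norm less than one.

The exponential terms of $\Omega_\infty$ add a non-negative operator. So the identity plus the operator with kernel $\Omega_\infty(y+z)$ is bounded below by a positive constant, and the same constant works on $L^2(t,\infty)$ for all $t\ge t_0$. Therefore (8), with $\Omega_\infty$, has a unique solution $K_\infty(t,\cdot)$, whose norm tends to zero as $t\to\infty$. By (a) and (b), $K_s(t,\cdot)\to K_\infty(t,\cdot)$ in $L^2(t,\infty)$, uniformly for $t\ge t_0$.

Define $e_\infty(t,ib)$, $b>0$, from $K_\infty$ by (7). By the Cauchy–Schwarz inequality,

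$$\sup_{t\ge t_0}e^{bt}|e_s(t,ib)-e_\infty(t,ib)|\to0,\qquad\lim_{t\to\infty}e^{bt}e_\infty(t,ib)=1.\tag{13}$$

In particular $u_s(\cdot+X_s)=\sqrt{c_1}\,e_s(\cdot,i\beta)$ converges locally uniformly to $u_\infty=\sqrt{c_1}\,e_\infty(\cdot,i\beta)$.

If $\sigma_\infty=\infty$, then $u_\infty=u_*$ by fact 6 with $c=c_1$. Scheffé's lemma gives $h_s(\cdot+X_s)\to u_*^2$ in $L^1$. The medians $\mu_s-X_s$ then converge to the median of $u_*^2$, and i) follows.

*Step 5: part ii).* Let $\sigma_\infty<\infty$, and suppose that $H_s(\mu_s+\cdot)$ has a logistic limit along a subsequence. Since $u_\infty\not\equiv0$, tightness forces $\mu_s-X_s$ to be bounded along it. Passing to a further subsequence, we see that $u_\infty^2$ is a logistic density. By (13) it is asymptotic to $c_1e^{-2\beta t}$ at $+\infty$, so $u_\infty=u_*$ with $c=c_1$.

Write $v_s=u_s(\cdot+X_s)$. For $b>0$, the Wronskian identity gives

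$$\Big(\frac{e_s(t,ib)}{v_s(t)}\Big)'=\frac{\beta^2-b^2}{v_s(t)^2}\int_t^\infty e_s(y,ib)v_s(y)\,dy.$$

By (13) we can pass to the limit in the integrated form of this identity. The limit identity says that $e_\infty(\cdot,ib)$ solves $-e''+V_*e=-b^2e$. In view of its behaviour at $+\infty$, it is the solution $e_+$ of $V_*$. As $b>0$ is arbitrary, uniqueness of Laplace transforms gives $K_\infty=K_*$.

Put $\Delta=\Omega_\infty-\Omega_*$ and subtract the two Marchenko equations. For every $t$,

$$\Delta(x)=2\beta\{1-\Lambda(t)\}\int_0^\infty e^{-\beta r}\Delta(x+r)\,dr\qquad\text{for almost all }x>2t.$$

Since $\Lambda$ is strictly increasing, comparing two values $t<t'$ shows that $\Delta=0$ almost everywhere on $(2t',\infty)$. As $t'$ is arbitrary,

$$\sum_{l\ge2}c_{l,\infty}e^{-b_lx}+\check R_\infty(x)=0\qquad\text{almost everywhere on }\mathbb R.$$

Here $\check R_\infty\in L^2(\mathbb R)$ and all $c_{l,\infty}$ are positive. So there is only one eigenvalue and $R_\infty=0$. Then $R_0=0$ and $\Omega_0=\Omega_*$, so that $h_0=u_*^2$ is logistic. This contradicts the assumption. ⋄

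The proofs of Propositions 4 and 5 rest on the following conservation law.

**Lemma 3.** *Let $Y$ be a $C^1$ function with $Y'>0$ such that $Y'(x)Y'(x+1)=\kappa^2\{Y(x+1)-Y(x)\}^2$ for all $x$ in an interval $J$. Then the polynomial in $c$*

$$N_Y(c)=\int_x^{x+1}\frac{\{Y(t)-c\}^2}{Y'(t)}\,dt-\frac{\{Y(x)-c\}\{Y(x+1)-c\}}{\kappa^2\{Y(x+1)-Y(x)\}}$$

*does not depend on $x\in J$.*

*Proof of Lemma 3.*

Put $Y_0=Y(x)-c$ and $Y_1=Y(x+1)-c$. Then

$$\Big(\frac{Y_0Y_1}{\kappa^2(Y_1-Y_0)}\Big)'=\frac{Y_0'Y_1^2-Y_1'Y_0^2}{\kappa^2(Y_1-Y_0)^2}=\frac{Y_1^2}{Y_1'}-\frac{Y_0^2}{Y_0'},$$

and this is also the derivative of the integral. ⋄

*Proof of Proposition 4.*

i) Put $\rho(x)=\{f(x)f(x+1)\}^{1/2}/P(x)$. A prior $\pi$ is fiducial if and only if $\rho(s-\theta)=\kappa_s\pi(\theta)$ for all $s$ and $\theta$. This implies $\rho(x+1)=q\rho(x)$ with $q=\kappa_1/\kappa_0$. We first show that $q=1$.

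Consider the function

$$G(x)=\frac12\int_0^1v(1-v)\log P(x+v)\,dv\le0.$$

Jensen's inequality gives $\int_x^{x+1}\log f\le\log P(x)$. Together with two integrations by parts, this yields

$$G''(x)=\frac{\log P(x)+\log P(x+1)}2-\int_x^{x+1}\log P\ \ge\int_x^{x+1}\log\rho=C+x\log q.$$

If $q\ne1$, then $G$ tends to $+\infty$ at one end of the line, which is impossible. So a fiducial prior exists if and only if $\rho$ has period one, and then $\pi(\theta)\propto\rho(-\theta)$.

Let $\Phi$ be as in the statement, put $F_*=F\circ\Phi^{-1}$, and let $\rho_*$ correspond to $F_*$. The chain rule gives $\rho=(\rho_*\circ\Phi)\,\Phi'$. If $F_*\in\mathcal F$, then $\rho\propto\Phi'$ is periodic. Conversely, if $\rho$ is periodic, the choice $\Phi(x)=\int_0^x\rho\big/\int_0^1\rho$ makes $\rho_*$ constant.

ii) Let $F\in\mathcal F$ and $N=N_F$. The coefficient of $c^2$ in $N$ is $-\eta$, where

$$\eta=\frac1{\kappa^2P(x)}-\int_x^{x+1}\frac1f=\frac{P(0)}{f(0)f(1)}-\int_0^1\frac1f.\tag{14}$$

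At $c=F(x)$ the second term of $N$ vanishes, so

$$0<N(F(x))\le P(x)^2\int_x^{x+1}\frac1f=\frac{P(x)}{\kappa^2}-\eta P(x)^2.\tag{15}$$

Letting $x\to\pm\infty$ gives $N(0)=N(1)=0$. Hence $N(c)=\eta\,c(1-c)$, and $\eta>0$ by (15). By (14), this is (6) for $f$, and (6) is unaffected by constant factors.

Conversely, let $g$ satisfy (6). Put $Y(x)=\int_0^xg$ on $[0,1]$ and $\kappa^2=g(0)g(1)/Y(1)^2$. Let $N$ be the polynomial of Lemma 3 computed at $x=0$. Its leading coefficient is negative by (6), so the set $\{N>0\}$ is bounded.

Extend $Y$ successively to $[n,n+1]$, $n=1,2,\dots$, by solving the Riccati equation

$$Y'(y)=\frac{\kappa^2\{Y(y)-Y(y-1)\}^2}{Y'(y-1)}\tag{16}$$

from the known value $Y(n)$. The one-sided derivatives at $n$ agree, because (16) already holds there for the left derivative. Moreover $Y'>0$, since $Y(y)>Y(n)\ge Y(y-1)$ for $n<y\le n+1$.

As long as the solution exists, Lemma 3 gives

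$$N(Y(y))=\int_{y-1}^y\frac{\{Y(t)-Y(y)\}^2}{Y'(t)}\,dt>0.$$

So $Y$ stays in the bounded set $\{N>0\}$ and cannot blow up. The extension to the left is symmetric. We obtain a bounded increasing solution on $\mathbb R$, and a suitable affine function of it belongs to $\mathcal F$.

For uniqueness, notice that $g$ determines $\kappa$ through (5) at $x=0$. Equation (16) and its backward form then determine $F$ up to an affine map. This map is fixed by $F(-\infty)=0$ and $F(\infty)=1$.

iii) Composition with $\Phi$ does not change the range of $D$, so we may assume $F\in\mathcal F$. Write $F_0=F(x)$, $F_1=F(x+1)$, $P=P(x)$ and $D=D(x)$. By (15), $\eta F_0(1-F_0)\le P/\kappa^2$. Hence

$$e^D-1=\frac P{F_0(1-F_1)}\ge\eta\kappa^2>0.$$

The equations $N(0)=N(1)=0$ read

$$\int_x^{x+1}\frac{F^2}f=\frac{F_0F_1}{\kappa^2P},\qquad\int_x^{x+1}\frac{(1-F)^2}f=\frac{(1-F_0)(1-F_1)}{\kappa^2P}.$$

Since $D=\int_x^{x+1}f/\{F(1-F)\}$, two applications of the Cauchy–Schwarz inequality give

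$$\frac1D\le\int_x^{x+1}\frac{F(1-F)}f\le\frac{\{F_0F_1(1-F_0)(1-F_1)\}^{1/2}}{\kappa^2P}=\frac1{2\kappa^2\sinh(D/2)}.$$

Thus $\sinh(D/2)/(D/2)\le\kappa^{-2}$, and $D$ is bounded above. ⋄

*Proof of Proposition 5.*

Sufficiency follows from Example 2. Suppose that a fiducial prior exists, so that $\rho$ is periodic by the previous proof. Replacing $\varepsilon$ by $-\varepsilon$ preserves this property. We may therefore assume that $f/(1-F)\to\lambda\in[0,\infty]$ at $+\infty$.

Let $Y=F/(1-F)$. As $x\to\infty$ we have $Y\to\infty$ and $Y'/Y\to\lambda$, and hence $D(x)\to\lambda$. By Proposition 4 iii), $0<\lambda<\infty$. Moreover

$$\rho(x)=\frac{\{Y'(x)Y'(x+1)\}^{1/2}}{Y(x+1)-Y(x)}\longrightarrow\frac\lambda{2\sinh(\lambda/2)}.$$

A periodic function with a limit is constant. So $\rho\equiv\kappa$ and Lemma 3 applies to $Y$. For every $c$, the quantity

$$-\frac12N_Y'(c)=\int_x^{x+1}\frac{Y-c}{Y'}-\frac{Y(x)+Y(x+1)-2c}{2\kappa^2\{Y(x+1)-Y(x)\}}$$

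does not depend on $x$. Letting $x\to\infty$ shows that it equals $1/\lambda-\coth(\lambda/2)/(2\kappa^2)$, whatever the value of $c$.

Now fix $x$ and choose $c<Y(x)$ such that $Y(x+1)-c=e^\lambda\{Y(x)-c\}$. The subtracted term in the last display is then exactly $\coth(\lambda/2)/(2\kappa^2)$. Therefore

$$\int_x^{x+1}\frac{Y-c}{Y'}=\frac1\lambda,\qquad\int_x^{x+1}\frac{Y'}{Y-c}=\lambda.$$

This is the case of equality in the Cauchy–Schwarz inequality, so $Y'=\lambda(Y-c)$ on $[x,x+1]$. Thus $Y-Y'/\lambda$ is constant on every unit interval, and hence on $\mathbb R$. Since $Y(-\infty)=0$, we conclude that $Y(x)=Ce^{\lambda x}$, that is, $F$ is logistic. ⋄
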